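\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algpseudocode,algorithm}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vd}{\mathbf{d}}
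\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vl}{\mathbf{l}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vi}{\boldsymbol{\iota}}\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vrho}{\boldsymbol{\rho}}\newcommand{\vzeta}{\boldsymbol{\zeta}}
\newcommand{\vom}{\boldsymbol{\omega}}

\title{Sparse Kaczmarz Algorithms for Transform-Based Tensor Products:\\ A Convergence Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor products defined by an invertible transform $M$ are common alternatives to the t-product. Chen and Qin proved the convergence of regularized Kaczmarz algorithms for the t-product and suggested that their framework extends to other products. We determine exactly how far this holds for the sparse Kaczmarz algorithm on real third-order tensors, when both the product and the transpose are replaced by those of $M$. Suppose that $M$ can be permuted to a block triangular matrix whose diagonal blocks are unitary up to row and column scalings. Then, for small stepsizes, the cyclic algorithm, and almost surely the randomized one, converges linearly to a solution of every consistent system, though not always to the minimizer. For every other $M$ and any given bound on the stepsizes, we construct an underdetermined system with three orthonormal slices on which the algorithm fails. Starting from zero, its residual stays bounded away from zero for every order of the slices and all stepsizes within the bound. For tubes of length at least three, this case includes the cosine transform product and products arbitrarily close to the t-product. For systems of full column rank, we also find the sharp threshold on the condition numbers below which the randomized algorithm with small stepsizes converges for every strongly convex objective.
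\end{abstract}

\section{Introduction}
Third-order tensors describe videos, image stacks and networks that change in time. The t-product \cite{KM} lets one compute with such data as with matrices, by multiplying frontal slices in the Fourier domain. Since periodicity in the third dimension is often unnatural, Kernfeld, Kilmer and Aeron \cite{KKA} replaced the Fourier matrix by an arbitrary invertible matrix $M$. This gives a product $\star$ and a transpose $\dagger$ that obey the usual rules of matrix algebra. Multiples of unitary matrices are used for compression \cite{KHAN}, but other transforms occur as well. Examples are the cosine transform product of \cite{KKA} and the triangular transforms used for dynamic graphs \cite{MUHKA}.

Large linear systems are often solved by reading one equation at a time, as in the Kaczmarz algorithm \cite{Kac} and its randomized version \cite{SV}. Inserting a shrinkage step gives the sparse Kaczmarz algorithm \cite{LSW}, whose randomized version converges linearly \cite{SL}. Ma and Molitor \cite{MM} studied the Kaczmarz algorithm for the t-product. Chen and Qin \cite{CQ} treated the regularized problem
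\begin{equation}\label{eq:min}
\min_{\cX} f(\cX)\quad\mbox{s.t.}\quad \cA\star\cX=\cB
\end{equation}
for the t-product and a strongly convex $f$. They proved convergence for every control sequence \cite[Theorem 3.3]{CQ}, and a linear rate for random sequences under an error bound \cite[Theorem 3.9]{CQ}. Later work covers inconsistent systems \cite{DS} and tensors of higher order \cite{HQ}.

The paper \cite{CQ} closes with the suggestion that its framework carries over to other tensor products. Its algorithm does make sense for every $M$. Without shrinkage it also converges for every $M$, because it splits into ordinary Kaczmarz iterations in the transform domain. With shrinkage, the known proofs need $\dagger$ to be the adjoint for the inner product in which the shrinkage is a gradient. The closest work without this property concerns mismatched adjoints. There are sufficient conditions for the convergence of the randomized Kaczmarz algorithm \cite{LRS} and of the proximal gradient method \cite{CPRST}, and linear iterations are known to fail when the mismatch creates eigenvalues with negative real part \cite{DHHR}. That cause of failure is absent here, since all eigenvalues of $\cX\mapsto\cA^\dagger\star\cA\star\cX$ are nonnegative. To our knowledge, it has not been determined which transforms allow convergence.

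In this work, we answer this question for the sparse Kaczmarz algorithm. We call $M$ \emph{triangularly unitary} if permuting its rows and columns makes it block triangular, with diagonal blocks that are unitary up to positive row and column scalings. Our three contributions are as follows.
\begin{enumerate}
\item If $M$ is triangularly unitary, then for an explicit range of stepsizes the cyclic algorithm, and almost surely the randomized one, converges linearly to a solution of every consistent system (Theorem~\ref{thm:conv}). The transform may be arbitrarily ill-conditioned. The limit need not be the minimizer of \eqref{eq:min}.
\item For every other $M$ and any given bound on the stepsizes, there is a system with three orthonormal slices on which the algorithm, started from zero, never approaches feasibility (Theorem~\ref{thm:fail}). No choice of order, batches or stepsizes within the bound prevents this. This is our main result. For tubes of length at least three, it applies to the cosine transform product and to transforms arbitrarily close to the Fourier matrix.
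\item For consistent systems of full column rank, the randomized algorithm with small stepsizes converges for every strongly convex $f$ if the condition numbers satisfy $(\kappa_M-1)(\kappa_\cA-1)<2$. The constant $2$ cannot be increased (Theorem~\ref{thm:kappa}).
\end{enumerate}

Section~\ref{sec:pre} collects the tools from convex optimization and tensor algebra. Section~\ref{sec:main} states the algorithm and proves both halves of the dichotomy. Section~\ref{sec:special} treats particular transforms and systems of full column rank. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}
Vectors, matrices and tensors are written as $\vx$, $X$ and $\cX$. We put $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The vectors $\ve_m$ form the standard basis, $X^*$ is the conjugate transpose, and $X\circ Y$ is the entrywise product. A sequence \emph{converges linearly} if its distance to the limit is at most $C\theta^k$ for some $\theta<1$. The letters $c,C$ denote positive constants that may change from line to line.

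\subsection{Convex Optimization Basics}
If $f$ is $\alpha_f$-strongly convex, then its conjugate $f^*$ has a $1/\alpha_f$-Lipschitz gradient. For
\[
f_\lambda(\vx)=\lambda\|\vx\|_1+\tfrac12\|\vx\|_2^2,\qquad\lambda>0,
\]
this gradient is the shrinkage $S_\lambda$, which maps each entry $z$ to $\sgn(z)(|z|-\lambda)_+$.

We use the following consequence of Robinson's theorem on polyhedral multifunctions \cite{Rob}. If $H$ is continuous and piecewise affine with finitely many polyhedral pieces, and $H^{-1}(0)\neq\emptyset$, then
\begin{equation}\label{eq:rob}
\dist(\vv,H^{-1}(0))\le C\|H(\vv)\|
\end{equation}
whenever $\|H(\vv)\|$ is sufficiently small.

\begin{definition}
A sequence $i(0),i(1),\dots$ in $[N_1]$ is a \textbf{control sequence} if it takes every value infinitely often. Cut the sequence into consecutive windows of length $\ell$, and call a window complete if it contains every index. The sequence is \textbf{regular} if, for some $\ell$, the complete windows have positive lower density.
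\end{definition}

The cyclic sequence is regular. By the law of large numbers, so is almost every i.i.d.\ sequence in which each index has positive probability.

The next lemma adds a decaying perturbation to the error bound argument of Luo and Tseng \cite{LT}.

\begin{lemma}\label{lem:pert}
Give $\R^N$ an inner product $\sum_m w_mx_my_m$ with all $w_m>0$. Let $Q_1,\dots,Q_{N_1}$ be self-adjoint and positive semidefinite for this inner product, with norms less than $2$. Suppose that
\[
\vz^{(k+1)}=\vz^{(k)}-Q_{i(k)}\big(S_\lambda(\vz^{(k)})-\bar\vx\big)+\vxi^{(k)},
\]
where $i(k)$ is regular and $\vxi^{(k)}\to0$ linearly. Then $\vz^{(k)}$ converges linearly, and its limit $\vz$ satisfies $Q_i(S_\lambda(\vz)-\bar\vx)=0$ for all $i$.
\end{lemma}

\begin{proof}
Norms, gradients and projections refer to the given inner product. Let $V$ be the sum of the ranges of the $Q_i$, with orthogonal projection $P_V$. Only $\vxi^{(k)}$ changes the component of $\vz^{(k)}$ in $V^\perp$, so this component converges linearly to some $\vz_\perp$. On $V$, define the convex function
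\[
g(\vv)=\tfrac12\|S_\lambda(\vv+\vz_\perp)\|^2-\langle\bar\vx,\vv\rangle,
\qquad \nabla g(\vv)=P_V\big(S_\lambda(\vv+\vz_\perp)-\bar\vx\big).
\]
Put $T_i(\vv)=\vv-Q_i\nabla g(\vv)$ and $\vv^{(k)}=P_V\vz^{(k)}$. Then $\vv^{(k+1)}-T_{i(k)}(\vv^{(k)})\to0$ linearly.

The gradient is $1$-Lipschitz and piecewise affine, and $\nabla g(\vv)-\vv$ is bounded. Thus $g$ has a minimizer, and the distance from $\vv$ to the minimizers is at most $\|\nabla g(\vv)\|+C$. Consequently \eqref{eq:rob} holds for $H=\nabla g$ on all of $V$. Let $e=\sqrt{g-\min g}$. Convexity and smoothness give
\begin{equation}\label{eq:pl}
c\,e(\vv)\le\|\nabla g(\vv)\|\le\sqrt2\,e(\vv),
\qquad e(\vv')\le e(\vv)+\|\vv'-\vv\|/\sqrt2 .
\end{equation}
Since $\|Q_i\|<2$, smoothness also gives $g(T_i(\vv))\le g(\vv)-c\|Q_i\nabla g(\vv)\|^2$.

Apply the maps $T_i$ along a complete window, starting at $\vv$, and let $\delta$ be the total decrease of $g$. Each step has length at most $C\sqrt\delta$. Every index occurs and $\nabla g$ is Lipschitz, so $\|Q_i\nabla g(\vv)\|\le C\sqrt\delta$ for all $i$. As $\sum_iQ_i$ is invertible on $V$, \eqref{eq:pl} yields $\delta\ge c\,e(\vv)^2$. Hence a complete window reduces $e$ by a fixed factor $\rho<1$, and no window increases it.

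The maps $T_i$ and $e$ are Lipschitz. Therefore $e_q=e(\vv^{(q\ell)})$ satisfies $e_{q+1}\le\rho_qe_q+C\theta^q$ with $\theta<1$, where $\rho_q=\rho$ for complete windows and $\rho_q=1$ otherwise. For some $a>0$ and all large $q$, at least $2aq$ of the first $q$ windows are complete. Splitting the accumulated errors at window $\lfloor aq\rfloor$ gives $e_q\le C(\rho^{aq}+\theta^{aq})$. Thus $e(\vv^{(k)})\to0$ linearly. By \eqref{eq:pl}, so do the increments of $\vv^{(k)}$. Hence $\vv^{(k)}$ converges linearly to a zero of $\nabla g$.
\end{proof}

\subsection{Tensor Basics}
We write $n=N_3$ for the length of the tubes. A \emph{transform} is an invertible matrix $M\in\C^{n\times n}$ whose rows are permuted by complex conjugation, that is, $\overline M=\Pi M$ for a permutation matrix $\Pi$. This keeps products of real tensors real. All real invertible matrices and the Fourier matrix are transforms.

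The space $M\R^n=\{\vg:\bar\vg=\Pi\vg\}$ spans $\C^n$, contains the all-ones vector $\mathbf 1$, and is closed under conjugation and entrywise products. Hence
\[
\K=\{M^{-1}\diag(\vg)M:\ \vg\in M\R^n\}
\]
is an algebra of real matrices. For $L=M^{-1}\diag(\vg)M$ we set $L^\dagger=M^{-1}\diag(\bar\vg)M$. Tubes $\va\in\R^n$ correspond bijectively to elements $L(\va)=M^{-1}\diag(M\va)M$ of $\K$. The \emph{unit tube} $\vi=M^{-1}\mathbf 1$ satisfies $L(\va)\vi=\va$.

We regard $\cA\in\R^{N_1\times N_2\times n}$ as a matrix with entries $L_{ip}=L(\cA(i,p,:))\in\K$. Following \cite{KKA}, the product with $\cX\in\R^{N_2\times K\times n}$ is given by
\[
(\cA\star\cX)(i,q,:)=\sum_pL_{ip}\,\cX(p,q,:),
\]
and the transpose $\cA^\dagger$ has the entry $L_{ip}^\dagger$ in position $(p,i)$. The identity tensor $\cI$ has $I$ on its diagonal and $0$ elsewhere. Let $\widehat A_j$ be the $j$th frontal slice after $M$ is applied to each tube of $\cA$. Then the transformed slices of $\cA\star\cX$ and $\cA^\dagger$ are $\widehat A_j\widehat X_j$ and $\widehat A_j^*$.

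We write $\cA(i)=\cA(i,:,:)$, and assume that these slices are nonzero. If $\mu$ is the largest Euclidean norm of a row of $M$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mu}
\|\widehat A_j(i,:)\|_2\le\mu\|\cA(i)\|_F .
\end{equation}
For the unnormalized Fourier matrix, $\star$ is the t-product, $\dagger$ is the usual tensor transpose, and $\mu^2=N_3$.

\begin{definition}
An invertible matrix $B$ is \textbf{scaled unitary} if $BDB^*$ is diagonal for some positive diagonal $D$. Equivalently, $B=D_1UD_2$ with $U$ unitary and $D_1,D_2$ positive diagonal. A transform is \textbf{triangularly unitary} if, after permutations of its rows and of its columns, it is block lower triangular with scaled unitary diagonal blocks.
\end{definition}

Permuting the rows of $M$ changes neither $\star$ nor $\dagger$, and permuting its columns relabels the frontal slices. We use such permutations freely.

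\section{Sparse Tensor Recovery}\label{sec:main}
Algorithm~\ref{alg} is the algorithm of \cite{CQ}, with the product and transpose of $M$ and without a stopping test. Its \emph{randomized} version draws the indices independently with $\Pr(i(k)=i)=\|\cA(i)\|_F^2/\|\cA\|_F^2$. For $f=f_\lambda$ we have $\nabla f^*=S_\lambda$, and we call it the \emph{sparse Kaczmarz algorithm}.

\begin{algorithm}[htb]
\caption{Regularized Kaczmarz Algorithm for the Transform $M$}\label{alg}
\begin{algorithmic}
\State\textbf{Input:} $\cA\in\R^{N_1\times N_2\times n}$, $\cB\in\R^{N_1\times K\times n}$, indices $i(k)\in[N_1]$, stepsize $t$.
\State\textbf{Initialize:} $\cZ^{(0)}=\cA^\dagger\star\cY$ for some $\cY$, and $\cX^{(0)}=\nabla f^*(\cZ^{(0)})$.
\For{$k=0,1,\ldots$}
\State $\cZ^{(k+1)}=\cZ^{(k)}+t\,\cA(i(k))^\dagger\star\dfrac{\cB(i(k))-\cA(i(k))\star\cX^{(k)}}{\|\cA(i(k))\|_F^2}$
\State $\cX^{(k+1)}=\nabla f^*(\cZ^{(k+1)})$
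\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:limit}
We have $L^\dagger=L^T$ for all $L\in\K$ exactly when $MM^*$ is diagonal. Otherwise the limit need not solve \eqref{eq:min}, even for $f=\frac12\|\cdot\|_F^2$. Indeed, take $L^\dagger\vy\ne L^T\vy$, $\cA=(I,L)$ and $\cB=(I+LL^T)\vy$. The minimizer is $(\vy,L^T\vy)$, while all iterates lie in the subspace $\{(\vw,L^\dagger\vw)\}$. We therefore ask the weaker question whether the iterates approach any solution of $\cA\star\cX=\cB$.
\end{remark}

\subsection{Convergence Analysis for Triangularly Unitary Transforms}
For the t-product, the stepsize range in the next theorem is the range $t<2/N_3$ of \cite{CQ}.

\begin{theorem}\label{thm:conv}
Let $M$ be triangularly unitary, let $\cA\star\cX=\cB$ be consistent, and let $0<t<2/\mu^2$. For every regular sequence, the iterates $\cX^{(k)}$ of the sparse Kaczmarz algorithm converge linearly to a solution of the system. If $MDM^*$ is diagonal for a positive diagonal $D$, then the limit minimizes $\sum_mD_{mm}^{-1}f_\lambda(\cX(:,:,m))$ among all solutions.
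\end{theorem}

\begin{proof}
Let $M$ be block lower triangular with diagonal blocks $M_b$, and let $M_bD_bM_b^*$ be diagonal. Each $L=M^{-1}\diag(\vg)M$ in $\K$ is block lower triangular, with diagonal blocks $L_b=M_b^{-1}\diag(\vg_b)M_b$. Since $M_bD_bM_b^*$ commutes with $\diag(\bar\vg_b)$, we have
\[
(L^\dagger)_b=D_bL_b^TD_b^{-1}.
\]
So $(L^\dagger)_b$ is the adjoint of $L_b$ for the inner product with weights $D_b^{-1}$.

Group the frontal slices according to the blocks. The map $\cX\mapsto\cA(i)\star\cX$ is then block lower triangular. Denote its diagonal blocks by $A_{i,b}$. For any solution $\bar\cX$, the iteration reads
\[
\cZ^{(k+1)}=\cZ^{(k)}-P_{i(k)}\big(S_\lambda(\cZ^{(k)})-\bar\cX\big),
\qquad P_i(\cX)=\frac{t\,\cA(i)^\dagger\star\cA(i)\star\cX}{\|\cA(i)\|_F^2}.
\]
The map $P_i$ is block lower triangular too. Its diagonal block $Q_{i,b}$ is a positive multiple of $A_{i,b}$ followed by its weighted adjoint. Thus $Q_{i,b}$ is self-adjoint and positive semidefinite, with the same kernel as $A_{i,b}$. The nonzero eigenvalues of $P_i$ have the form $t\|\widehat A_j(i,:)\|_2^2/\|\cA(i)\|_F^2$. By \eqref{eq:mu}, $\|Q_{i,b}\|<2$.

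We argue by induction on $b$. Suppose that the blocks of $\cX^{(k)}$ before $b$ converge linearly to those of a solution $\bar\cX$. Their contribution to block $b$ of the iteration tends to zero linearly. By Lemma~\ref{lem:pert}, block $b$ of $\cZ^{(k)}$ converges linearly, and block $b$ of $\cX^{(k)}-\bar\cX$ converges linearly to some $\cE_b$ with $A_{i,b}\cE_b=0$ for all $i$.

Apply $M_b$ to the tubes of $\cE_b$, extend them by zero outside block $b$, apply $M^{-1}$, and take the real part. The resulting tensor $\cE$ vanishes before block $b$ and equals $\cE_b$ on it. It satisfies $\cA\star\cE=0$, because the system decouples in the transform domain and $\cA$ is real. Replacing $\bar\cX$ by $\bar\cX+\cE$ completes the induction.

For the last claim, use a single block. The limit of $\cZ^{(k)}$ lies in the range of the weighted adjoint of $\cA$. For the weighted inner product, it is also a subgradient of the weighted objective at the limit of $\cX^{(k)}$. Together with feasibility, these are the optimality conditions.
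\end{proof}

\subsection{Failure of Convergence for All Other Transforms}
It is not enough to find an unstable fixed point, since the iterates could leave it and converge elsewhere. We will instead trap them in a set that contains no fixed point. Shrinkage can hide all entries of a tube except one, say the $m$th. An entry $L$ of $\cA$ then acts on the dual variable through the matrix $L\ve_m\ve_m^TL^\dagger$. We first study sums of such matrices.

\begin{definition}
A \textbf{reduction} is a triple $(J,\vl,\vr)$ with the following properties. The matrix $J$ is a finite sum of matrices $L\ve_m\ve_m^TL^\dagger$ with $L\in\K$ and $m\in[n]$. Zero is a simple eigenvalue of $J$, and all other eigenvalues have positive real part. The real vectors $\vl,\vr$ satisfy $\vl^TJ=0$, $J\vr=0$ and $\vl^T\vr=1$. The \textbf{gain} of the reduction is
\[
\gamma(L,m)=(\vl^TL\ve_m)(\ve_m^TL^\dagger\vr),\qquad L\in\K,\ m\in[n].
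\]
\end{definition}

For the t-product, $J$ is symmetric and all gains are nonnegative. The next proposition is the only place where the assumption on $M$ is used. Its step from diagonal products to diagonal scalings is a version of a theorem of Sinkhorn and Knopp \cite{SK}.

\begin{proposition}\label{prop:gain}
If $M$ is not triangularly unitary, then there are two reductions whose gains $\gamma_1,\gamma_2$ each take both signs, and $\gamma_1(L_1,m)\gamma_2(L_2,m)<0$ for some $L_1,L_2\in\K$ and $m\in[n]$.
\end{proposition}

\begin{proof}
Put $\widetilde M=(M^*)^{-1}$ and $\widetilde L=(L^\dagger)^T$. If $L=M^{-1}\diag(\vg)M$, then $\widetilde L=\widetilde M^{-1}\diag(\vg)\widetilde M$. Consider the real multilinear forms
\[
\Delta=\det[L_1\ve_1,\dots,L_n\ve_n],\qquad
\widetilde\Delta=\det[\widetilde L_1\ve_1,\dots,\widetilde L_n\ve_n]
\]
of $(L_1,\dots,L_n)\in\K^n$. Both equal $1$ at $(I,\dots,I)$.

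\emph{Case 1: $\Delta\not\equiv\widetilde\Delta$.} Let
\[
J_m=\sum_{m'\ne m}L_{m'}\ve_{m'}\ve_{m'}^TL_{m'}^\dagger .
\]
This matrix has rank at most $n-1$ and equals $I-\ve_m\ve_m^T$ at $(I,\dots,I)$. Choose a product neighborhood of that point on which $\Delta\ne0$ and every $J_m$ has $n-1$ eigenvalues with positive real part. There, every $J_m$ defines a reduction.

Suppose that, at every point of the neighborhood and for every $m$, the linear forms $L_m\mapsto\Delta$ and $L_m\mapsto\widetilde\Delta$ were dependent. Then $\widetilde\Delta/\Delta$ would be constant in each variable. The two polynomials would agree on the neighborhood, and hence everywhere. So these forms are independent for some point and some $m$.

Take the reduction $(J_m,\vl,\vr)$ at this point. The vectors $L_{m'}\ve_{m'}$ with $m'\neq m$ form a basis of the range of $J_m$, and $\vl$ is orthogonal to them. Thus $L\mapsto\vl^TL\ve_m$ is a nonzero multiple of the first form. The same argument for $J_m^T$ shows that $L\mapsto\ve_m^TL^\dagger\vr$ is a nonzero multiple of the second. Their product $\gamma(\cdot,m)$ takes both signs, and we use this reduction twice.

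\emph{Case 2: $\Delta\equiv\widetilde\Delta$.} Write $L_m=M^{-1}\diag(\vg_m)M$ and $G=[\vg_1,\dots,\vg_n]$. The identity becomes
\begin{equation}\label{eq:det}
\frac{\det(M\circ G)}{\det M}=\frac{\det(\widetilde M\circ G)}{\det\widetilde M}.
\end{equation}
By multilinearity, it holds for all complex $G$.

Permute the rows of $M$ so that its diagonal has no zero. Then permute rows and columns together so that $M$ is block lower triangular with irreducible diagonal blocks. Here irreducible means that the digraph of the nonzero entries is strongly connected. Some diagonal block $B$ is not scaled unitary. The corresponding block of $\widetilde M$ is $\widetilde B=(B^*)^{-1}$, which is also irreducible. In \eqref{eq:det}, set the entries of $G$ outside this block equal to $1$ and compare coefficients. For a constant $c_0\neq0$ and all permutations $\pi$, we get
\begin{equation}\label{eq:diag}
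\prod_j\widetilde B_{j\pi(j)}=c_0\prod_jB_{j\pi(j)} .
\end{equation}

In particular, the diagonal of $\widetilde B$ has no zero. In either matrix, every nonzero off-diagonal entry lies on a directed cycle, which extends to a permutation by fixing the other indices. By \eqref{eq:diag}, the two matrices have the same digraph. On this digraph put $d_{jm}=\widetilde B_{jm}/B_{jm}$. Again by \eqref{eq:diag}, the weights $d_{jm}/d_{jj}$ have product one along each directed cycle. Let $\beta_m$ be their product along a directed path from a fixed vertex to $m$. By strong connectivity it does not depend on the path, and $d_{jm}/d_{jj}=\beta_m/\beta_j$. Hence
\[
\widetilde B=\diag(\alpha)B\diag(\beta),\qquad\alpha_j=d_{jj}/\beta_j .
\]
For $L\in\K$ and indices $m,m'$ of this block, it follows that
\begin{equation}\label{eq:ratio}
(L^\dagger)_{m'm}=\widetilde L_{mm'}=\frac{\beta_{m'}}{\beta_m}L_{mm'} .
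\end{equation}

Let $B_{mm'}\ne0$. As a linear function of $\vg$, the entry $L_{mm'}$ has the nonzero coefficient $\overline{\widetilde B_{mm}}B_{mm'}$ at $g_m$. So $L_{mm'}\ne0$ for some $L\in\K$, and \eqref{eq:ratio} shows that $\beta_{m'}/\beta_m$ is real. If all these ratios were positive, then all $\beta_m$ would be positive. From $B\widetilde B^*=I$ we would conclude that $B\diag(\beta)B^*$ is diagonal, contrary to the choice of $B$. Therefore $L_{mm'}(L^\dagger)_{m'm}<0$ for some $L$, $m$ and $m'$.

Take the reductions $(I-\ve_m\ve_m^T,\ve_m,\ve_m)$ and $(I-\ve_{m'}\ve_{m'}^T,\ve_{m'},\ve_{m'})$. Then
\[
\gamma_1(I,m)=\gamma_2(I,m')=1,\qquad\gamma_1(L,m')=\gamma_2(L^\dagger,m)<0.\qedhere
\]
\end{proof}

Next we define a planar oscillator in the spirit of FitzHugh's model \cite{Fit}. Both coordinates are bistable, so that the trapping does not depend on the order of the updates. Let $\phi$ be the odd function with $\phi(x)=\min\{4x,\,4,\,24-5x\}$ for $x\ge0$. For $\sigma\in[0,1]$, put
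\[
F^\sigma(u,v)=\big(\phi(u)-v,\ \phi(v)+u-1+\sigma\big),\qquad
\Omega=\{(u,v):1\le\max(|u|,|v|)\le7\}.
\]
Note that $(5,-1)\in\Omega$ and $F^0(5,-1)=0$.

\begin{lemma}\label{lem:plane}
The field $F^1$ has no zero in $\Omega$. If $(u,v)\in\Omega$, $\sigma\in[0,1]$, $h_1,h_2\in[0,\frac1{200}]$ and $|\xi_1|,|\xi_2|\le\frac12$, then
\[
\big(u+h_1(F_1^\sigma(u,v)+\xi_1),\ v+h_2(F_2^\sigma(u,v)+\xi_2)\big)\in\Omega .
\]
\end{lemma}

\begin{proof}
The zero set of $F^1$ is invariant under the quarter turn $(u,v)\mapsto(v,-u)$. So it suffices to exclude zeros with $u>0$ and $v\ge0$. At such a zero, $v=\phi(u)\le4$. Then $\phi(v)+u>0$, a contradiction.

Let $x$ be either coordinate and $x'$ the other. The increment of $x$ is $h(\phi(x)+r)$ with $|r|\le|x'|+\frac32$. Since $|\phi|\le11$ on $[-7,7]$, its modulus is less than $0.1$. If $|x|\ge6.9$, then $\sgn(x)\phi(x)\le-10.5$ and $|r|\le8.5$, so $|x|$ does not increase. This preserves the outer bound. If both new coordinates had modulus less than $1$, then both old ones would have modulus at most $1.1$, and one of them would satisfy $|x|\geq1$. For that coordinate, $\sgn(x)\phi(x)=4$ and $|r|\le2.6$. So $|x|$ does not decrease, a contradiction.
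\end{proof}

We now build this oscillator from the maps that shrinkage provides. For $L_1,L_2\in\K$, $m\in[n]$ and $\theta\ge0$, the \emph{unit} $(L_1,L_2,m,\theta)$ is the map
\[
\vy=(\vy_1,\vy_2)\in\R^n\times\R^n\ \longmapsto\
\big(\ve_m^T(L_1^\dagger\vy_1+L_2^\dagger\vy_2)-\theta\big)_+\,(L_1\ve_m,\,L_2\ve_m).
\]
The sum of the units $(L_1,L_2,m,0)$ and $(-L_1,-L_2,m,0)$ is the same expression with $\theta=0$ and without the positive part. We call it a \emph{linear pair}.

\begin{proposition}\label{prop:trap}
If $M$ is not triangularly unitary, then there are a finite sum of units $\Phi$, a vector $\vd=(0,d_0\ve_{m_0})$, a compact set $\Sigma\subset\R^{2n}$ containing $0$, and $\varepsilon,h_0>0$ such that for every $\vy\in\Sigma$:
\begin{enumerate}
\item[(a)] $\|\Phi(\vy)+\vd\|_2\ge3\varepsilon$;
\item[(b)] $\vy-\diag(h_1I,h_2I)(\Phi(\vy)+\sigma\vd+\vxi)\in\Sigma$ whenever $h_1,h_2\in[0,h_0]$, $\sigma\in[0,1]$ and $\|\vxi\|_2\le\varepsilon$.
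\end{enumerate}
\end{proposition}

\begin{proof}
Take the reductions $(J_i,\vl_i,\vr_i)$ and $L_1,L_2,m$ from Proposition~\ref{prop:gain}. Write
\[
\vy_i=x_i\vr_i+\vw_i,\qquad\vl_i^T\vw_i=0,\qquad(u,v)=(x_1+5,\ x_2-1).
\]
We first find a sum of units $\Psi=(\Psi_1,\Psi_2)$ and numbers $\nu_1,\nu_2>0$ with
\begin{equation}\label{eq:psi}
\vl_i^T\Psi_i(\vy)=-\nu_iF_i^0(u,v)\qquad\text{when }\vw_1=\vw_2=0 .
\end{equation}

Put $a_i=\vl_i^TL_i\ve_m$ and $c_i=\ve_m^TL_i^\dagger\vr_i$. The linear pair given by $L_1,L_2,m$ contributes $a_i(c_1x_1+c_2x_2)$ to the left side. Set $\nu_1=a_1c_2$ and $\nu_2=-a_2c_1$. Then $\nu_1\nu_2=-\gamma_1(L_1,m)\gamma_2(L_2,m)>0$. Replacing $L_2$ by $-L_2$ if necessary makes both numbers positive. Since
\[
F_1^0=\big(\phi(x_1+5)+1\big)-x_2,\qquad F_2^0=\big(\phi(x_2-1)+4\big)+x_1,
\]
this pair supplies the cross terms in \eqref{eq:psi}. What remains in equation $i$ is a continuous piecewise linear function of $x_i$ that vanishes at $0$. It is a finite linear combination of functions $(\pm x_i-\theta')_+$ with $\theta'\ge0$.

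If $\gamma_1(L,m')\ne0$ and $c\neq0$, then a unit $(cL,0,m',\theta)$ contributes
\[
c^2\gamma_1(L,m')(x_1-\theta')_+\qquad\text{or}\qquad-c^2\gamma_1(L,m')(-x_1-\theta')_+
\]
to the first equation, and nothing to the second. The sign of $c$ selects between the two, and $\theta$ selects any $\theta'\ge0$. Since $\gamma_1$ takes both signs, every coefficient can be obtained. The same holds for the second equation, which proves \eqref{eq:psi}.

Choose $m_0$ and $d_0$ with $d_0\vl_2^T\ve_{m_0}=-\nu_2$. For $W>0$, let
\[
\Phi(\vy)=\Psi(\vy)+W(J_1\vy_1,\ J_2\vy_2).
\]
The added term is a sum of linear pairs. On the invariant subspace $\vl_i^\perp$, all eigenvalues of $J_i$ have positive real part. By Lyapunov's theorem, this subspace has a norm with $|(I-hJ_i)\vw|_i\le(1-ch)|\vw|_i$ for all small $h\ge0$. For $0<\varepsilon\le1$, define
\[
\Sigma=\{\vy:\ (u,v)\in\Omega,\ |\vw_1|_1\le\varepsilon,\ |\vw_2|_2\le\varepsilon\}.
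\]
This compact set contains $0$. The map $\Psi$ is Lipschitz and $\vl_i^TJ_i=0$. So for $\vy\in\Sigma$ and $\|\vxi\|_2\le\varepsilon$,
\begin{equation}\label{eq:slow}
\vl_i^T\big(\Phi(\vy)+\sigma\vd+\vxi\big)_i=-\nu_i\big(F_i^\sigma(u,v)+O(\varepsilon)\big),
\end{equation}
with a constant independent of $W$ and $\varepsilon$. By Lemma~\ref{lem:plane}, $F^1$ is bounded away from zero on $\Omega$. We can thus fix $\varepsilon$ so small that the error in \eqref{eq:slow} is at most $\frac12$ and (a) holds for every $W$.

If $Wh_0$ is small, the step in (b) replaces $\vw_i$ by a vector of norm at most $(1-cWh_i)\varepsilon+Ch_i$, where $C$ is independent of $W$. Fix $W\ge C/(c\varepsilon)$, so that this is at most $\varepsilon$. Finally choose $h_0$ so that $Wh_0$ is small enough and $\nu_ih_0\le\frac1{200}$. By \eqref{eq:slow} and Lemma~\ref{lem:plane}, the point $(u,v)$ stays in $\Omega$. This proves (b).
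\end{proof}

We state the main result for the more general iteration
\begin{equation}\label{eq:gen}
\cZ^{(k+1)}=\cZ^{(k)}+\sum_it_{k,i}\,\cA(i)^\dagger\star\frac{\cB(i)-\cA(i)\star\cX^{(k)}}{\|\cA(i)\|_F^2},
\qquad\cX^{(k)}=S_\lambda(\cZ^{(k)}),\qquad\cZ^{(0)}=0 .
\end{equation}
It includes the sparse Kaczmarz algorithm with any order and with variable stepsizes, as well as batched versions and the linearized Bregman iteration.

\begin{theorem}\label{thm:fail}
Suppose that $M$ is not triangularly unitary, and let $\lambda,t_{\max}>0$. There are $N_2$, a tensor $\cA\in\R^{3\times N_2\times n}$ with $\cA\star\cA^\dagger=\cI$, a nonzero $\cB\in\R^{3\times1\times n}$ and $c>0$ such that $\cA\star\cX=\cB$ is consistent and the following hold.
\begin{enumerate}
\item[(a)] For every choice of $t_{k,i}\in[0,t_{\max}]$, the iterates \eqref{eq:gen} are bounded and
\[
\|\cA\star\cX^{(k)}-\cB\|_F\ge c\qquad\text{for all }k .
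\]
\item[(b)] For every control sequence and every $t\in(0,t_{\max}]$, the iterates $\cX^{(k)}$ of the sparse Kaczmarz algorithm with $\cZ^{(0)}=0$ do not converge, and $\|\cA\star\cX^{(k)}-\cB\|_F\ge\|\cB\|_F$ for all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scaling $\cB$ and $\lambda$ together scales the iterates, so we take $\lambda=1$. Let $\Phi,\vd,\Sigma,\varepsilon,h_0$ be as in Proposition~\ref{prop:trap}. The first two slices will run the oscillator. The third will raise selected entries of $\cZ$ to the shrinkage threshold and then switch on the term $\vd$.

\emph{Step 1: the system.} Put $E_m=L(\ve_m)$, so that $E_m\vi=\ve_m$. We use positive parameters $\delta,\eta,q,\Lambda,\chi,\Gamma,q'$, which are fixed below in this order. The numbers $q,q'$ are integers and $\chi\le1$. Let $\cA_0$ have the following columns, written as elements of $\K^3$:
\begin{itemize}
\item for each unit $(L_1,L_2,m,\theta)$ of $\Phi$, the column $\big(\delta L_1,\ \delta L_2,\ \chi(1-\delta\theta)E_m^\dagger\big)$;
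\item $q$ copies of the \emph{switch column} $\big(0,\ \frac{\delta^2d_0}{q\eta}I,\ \chi(1+\eta)E_{m_0}^\dagger\big)$;
\item the column $(0,\ 0,\ \chi\Lambda I)$.
\end{itemize}
For $\Gamma>\max_j\|\widehat A_{0,j}\|_2^2$, let $\cP$ have the transformed slices $(\Gamma I-\widehat A_{0,j}\widehat A_{0,j}^*)^{1/2}$. These have the same conjugate symmetry as the $\widehat A_{0,j}$, so $\cP$ is real. Let $\cA$ consist of $\cA_0$ followed by $q'$ copies of $\cP/\sqrt{q'}$, which we call \emph{padding}. Put $\cB=(0,0,\chi\Lambda^2\vi)$.

Then $\cA\star\cA^\dagger=\Gamma\cI$, so the system is consistent. Dividing $\cA$ and $\cB$ by $\sqrt\Gamma$ does not change the iterates and gives the normalization in the statement.

Write $\cZ=\cA^\dagger\star(\vy_1,\vy_2,\vy_3/\chi)$ and $\cA\star S_1(\cZ)-\cB=(\vrho_1,\vrho_2,\chi\vrho_3)$. By \eqref{eq:mu}, $\|\cA(i)\|_F^2\ge\Gamma/\mu^2$. Thus a step of \eqref{eq:gen} has the form
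\begin{equation}\label{eq:dual}
\vy_i\longmapsto\vy_i-\tau_i\vrho_i,\qquad0\le\tau_i\le t_{\max}\mu^2/\Gamma,\qquad i=1,2,3.
\end{equation}
With $\vy=(\vy_1,\vy_2)$, we will show that the following description is preserved:
\begin{equation}\label{eq:inv}
\vy\in\Sigma,\qquad\vy_3=s\vi+\vzeta,\qquad0\le s\le1,\qquad
\|\vzeta\|_2\le\frac{2\sqrt n}{\Lambda},\qquad\vy=0\ \text{ if }s\le1-2\eta .
\end{equation}
It holds initially with $s=0$ and $\vzeta=0$.

\emph{Step 2: the residual.} Assume \eqref{eq:inv}. The dual variables then lie in a bounded set that does not depend on $q'$. When we choose $q'$, last of all, we make it so large that the padding entries of $\cZ$ have modulus less than $1$ on this set. So the padding does not contribute to the residual.

The tube of $\cZ$ that belongs to a unit is
\[
\vz=\delta(L_1^\dagger\vy_1+L_2^\dagger\vy_2)+(1-\delta\theta)(s\ve_m+E_m\vzeta).
\]
Fix $\delta$ so that $\delta\theta\le\frac12$ and $\delta\|L_1^\dagger\vy_1+L_2^\dagger\vy_2\|_\infty\le\frac12$ for all units and all $\vy\in\Sigma$. If $s=1$ and $\vzeta=0$, then
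\[
S_1(\vz)=\delta\big(\ve_m^T(L_1^\dagger\vy_1+L_2^\dagger\vy_2)-\theta\big)_+\ve_m,
\]
and these columns together contribute exactly $\delta^2\Phi(\vy)$ to $(\vrho_1,\vrho_2)$. Since $S_1$ is Lipschitz, for $s>1-2\eta$ the error in this formula is at most $C(\eta+1/\Lambda)$. Fix $\eta<\frac12$ with $C\eta\le\delta^2\varepsilon/2$.

The tube of a switch column is $(1+\eta)s\ve_{m_0}+O(1/q+1/\Lambda)$. So the $q$ switch columns together contribute
\[
\delta^2\sigma(s)\vd+O(1/q+1/\Lambda),\qquad\sigma(s)=\frac{((1+\eta)s-1)_+}{\eta}\in[0,1],
\]
to $(\vrho_1,\vrho_2)$. The constants here do not depend on $q$ or on later parameters.

If $s\le1-2\eta$, then $\vy=0$. In that case all entries in the unit and switch tubes have modulus at most $1-\eta+O(1/\Lambda)$. Fix $q$ large. For all large $\Lambda$ we then have
\begin{equation}\label{eq:res12}
(\vrho_1,\vrho_2)=
\begin{cases}
0,&s\le1-2\eta,\\
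\delta^2\big(\Phi(\vy)+\sigma(s)\vd+\vxi\big)\ \text{ with }\|\vxi\|_2\le\varepsilon,&s>1-2\eta .
\end{cases}
\end{equation}
The vector $\vrho_3$ equals $\Lambda S_1(\Lambda\vy_3)-\Lambda^2\vi$ plus terms from the unit and switch columns. These terms are bounded independently of $\Lambda\geq1$ and $\chi$. Since $\|S_1(\vz)-\vz\|_2\le\sqrt n$, for all large $\Lambda$ we get
\begin{equation}\label{eq:res3}
\vrho_3=\Lambda^2(\vy_3-\vi+\vom),\qquad\|\vom\|_2\le2\sqrt n/\Lambda .
\end{equation}

Choose $\eta'\in(0,\eta)$ such that $(1-\sigma(s))\|\vd\|_2\le\varepsilon$ for $s\ge1-\eta'$. Fix $\Lambda$ so that \eqref{eq:res12} and \eqref{eq:res3} hold and $\Lambda\ge8\sqrt n/(\eta'\|\vi\|_2)$. Fix $\chi$ so that $\|\cB\|_F\le\delta^2\varepsilon$. Fix $\Gamma$ so large that, in addition to the earlier requirement, $\tau_i\delta^2\le h_0$ and $\tau_i\Lambda^2\le1$ in \eqref{eq:dual}. Finally fix $q'$ as described above.

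\emph{Step 3: invariance.} Put $\tau=\tau_3\Lambda^2\in[0,1]$. By \eqref{eq:res3}, the step on $\vy_3$ is realized by
\begin{equation}\label{eq:s}
s\longmapsto s+\tau(1-s),\qquad\vzeta\longmapsto(1-\tau)\vzeta-\tau\vom .
\end{equation}
This preserves the bounds on $s$ and $\vzeta$, and $s$ never decreases. While $s\le1-2\eta$, \eqref{eq:res12} keeps $\vy=0$. Afterwards, \eqref{eq:res12} and Proposition~\ref{prop:trap}(b) keep $\vy\in\Sigma$. Hence \eqref{eq:inv} holds for all $k$, and the iterates are bounded.

\emph{Step 4: lower bounds.} If $s\ge1-\eta'$, then \eqref{eq:res12} and Proposition~\ref{prop:trap}(a) give
\begin{equation}\label{eq:low}
\|(\vrho_1,\vrho_2)\|_2\ge\delta^2(3\varepsilon-\varepsilon-\varepsilon)\ge\|\cB\|_F .
\end{equation}
If $s<1-\eta'$, then \eqref{eq:res3} gives $\|\vrho_3\|_2\ge\Lambda^2\eta'\|\vi\|_2/2$. This proves (a).

In (b), the number $\tau$ takes a fixed positive value infinitely often. So $s\to1$ by \eqref{eq:s}, and \eqref{eq:low} holds for all large $k$. If $\cX^{(k)}$ converged, then some $\vrho_i$ would have a nonzero limit. Slice $i$ is used infinitely often with a fixed $\tau_i>0$, so $\vy_i$ would be unbounded. This contradicts \eqref{eq:inv}.
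\end{proof}

Theorems~\ref{thm:conv} and~\ref{thm:fail} give the dichotomy.

\begin{corollary}\label{cor:iff}
Fix $\lambda>0$ and $0<t<2/\mu^2$. The cyclic sparse Kaczmarz algorithm with $\cZ^{(0)}=0$ converges to a solution of every consistent system if and only if $M$ is triangularly unitary. The same holds for the almost sure convergence of the randomized algorithm.
\end{corollary}

\begin{remark}
The failure differs from the linear instability in \cite{DHHR}. In Theorem~\ref{thm:fail}, the map $\cX\mapsto\cA^\dagger\star\cA\star\cX$ is a projection. Without shrinkage, one step on each slice, with stepsize $\|\cA(i)\|_F^2$ on slice $i$, solves the system exactly. Dividing by the tube $\cA(i)\star\cA(i)^\dagger$, as in \cite{MM}, does not help, since here this is the unit tube. There is a simple remedy outside the algebra $\K$: replace each $L^\dagger$ by $L^T$. With small stepsizes, the iteration is then a linearized Bregman method of the kind analyzed in \cite{LSW}.
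\end{remark}

\section{Special Cases}\label{sec:special}
Every triangular transform is triangularly unitary, since nonzero $1\times1$ blocks are scaled unitary. So Theorem~\ref{thm:conv} covers differences, cumulative sums and one-sided moving averages. We now give two families on the other side of the dichotomy, and then consider systems of full column rank.

\subsection{Perturbations of the t-Product}
\begin{corollary}
Let $n\ge3$, let $F_n$ be the unnormalized Fourier matrix, and let $0<\epsilon<1$. Then Theorem~\ref{thm:fail} applies to $M=F_n(I+\epsilon\ve_1\ve_2^T)$.
\end{corollary}

\begin{proof}
The transform $M$ has no zero entry, so it is triangularly unitary only if it is scaled unitary. Put $T=I+\epsilon\ve_1\ve_2^T$. If $MDM^*$ is diagonal, then $TDT^T$ is circulant. But its $(1,2)$ entry is $\epsilon D_{22}\ne0$ and its $(2,3)$ entry is zero.
\end{proof}

\subsection{The Cosine Transform Product}
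The cosine transform product of \cite{KKA} uses $M=W^{-1}C(I+Z)$. Here $C$ is the orthogonal DCT-II matrix, $W$ is the diagonal matrix formed from its first column, and $Z$ has ones on the first superdiagonal and zeros elsewhere. With indices $0,\dots,n-1$ and $\vartheta_j=j\pi/n$, this means
\[
M_{j0}=1,\qquad M_{jm}=2\cos(m\vartheta_j)\quad(m\ge1).
\]
This product differs from the one defined by $C$ itself, to which Theorem~\ref{thm:conv} applies.

\begin{corollary}
Theorem~\ref{thm:fail} applies to the cosine transform product for every $n\ge3$.
\end{corollary}

\begin{proof}
A block triangular form with more than one block requires an $r\times(n-r)$ zero submatrix with $0<r<n$. In a row of $M$, the entry $m=0$ is nonzero, and by the three-term recurrence no two adjacent entries vanish. So a row has at most $n/2$ zeros. Equality forces a zero at $m=1$, and hence $j=n/2$. Since the zero pattern is symmetric, we would need $r=n-r=n/2$ and $r=1$. This is impossible for $n\ge3$.

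It remains to show that $M$ is not scaled unitary. Otherwise its columns would be orthogonal for some weights $\alpha_j>0$. Put $s_r=\sum_j\alpha_j\cos(r\vartheta_j)$. Orthogonality to column $0$ gives $s_1=\dots=s_{n-1}=0$. Orthogonality of the distinct columns $1$ and $n-1$ gives $s_n+s_{n-2}=0$, so $s_n=0$. For $0\le j<n$, however,
\[
1+2\sum_{r=1}^{n-1}(-1)^r\cos(r\vartheta_j)+(-1)^n\cos(n\vartheta_j)
=\sum_{r=0}^{2n-1}e^{\mathrm ir(\vartheta_j+\pi)}=0 .
\]
Summing with the weights $\alpha_j$ gives $s_0=0$, a contradiction.
\end{proof}

\subsection{Systems of Full Column Rank}
The systems in Theorem~\ref{thm:fail} are underdetermined, as assumed in \cite[Section 3]{CQ}. They are perfectly conditioned in the transform domain. If instead every $\widehat A_j$ has full column rank, good conditioning does imply convergence. Let $\kappa_\cA$ be the ratio of the largest to the smallest singular value among all $\widehat A_j$, and let $\kappa_M$ be the spectral condition number of $M$. The threshold below has the same form as Strang's condition for the positivity of a symmetrized matrix product \cite{Str}.

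\begin{theorem}\label{thm:kappa}
Consider consistent systems in which every $\widehat A_j$ has full column rank.
\begin{enumerate}
\item[(a)] If $(\kappa_M-1)(\kappa_\cA-1)<2$ and $f$ is real-valued and strongly convex, then for all sufficiently small $t>0$ the randomized Algorithm~\ref{alg} converges almost surely to the solution.
\item[(b)] Let $\kappa,\kappa'>1$ satisfy $(\kappa-1)(\kappa'-1)>2$. There are a transform with $\kappa_M=\kappa$, a system with one slice and $\kappa_\cA=\kappa'$, and a strongly convex quadratic $f$ such that $\|\cX^{(k)}\|_F\to\infty$ from $\cZ^{(0)}=0$ for every $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $M$ act on tensors tube by tube, and let $H$ act on the $j$th transformed slice as $\widehat A_j^*\widehat A_j$. The spectrum of $H$ lies in $[a,a\kappa_\cA^2]$ for some $a>0$. The Kantorovich inequality for $M^*M$ \cite{HJ} states that
\[
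\|M\cE\|_F\,\|(M^*)^{-1}\cE\|_F\le\tfrac12(\kappa_M+\kappa_M^{-1})\|\cE\|_F^2 .
\]
Write $H$ as $\frac a2(\kappa_\cA^2+1)I$ plus an operator of norm at most $\frac a2(\kappa_\cA^2-1)$. We obtain
\[
\langle\cE,\cA^\dagger\star\cA\star\cE\rangle
=\langle(M^*)^{-1}\cE,\,HM\cE\rangle
\ge\frac{a}{4\kappa_M}\Big((\kappa_M+1)^2-\kappa_\cA^2(\kappa_M-1)^2\Big)\|\cE\|_F^2 .
\]
The hypothesis says that this coefficient is positive.

Let $\bar\cX$ be the solution, and put $g(\cZ)=f^*(\cZ)-\langle\cZ,\bar\cX\rangle+f(\bar\cX)\ge0$. The gradient of $g$ is Lipschitz and equals $\cX^{(k)}-\bar\cX$ at $\cZ^{(k)}$. The conditional mean of the step is $-t\,\cA^\dagger\star\cA\star(\cX^{(k)}-\bar\cX)/\|\cA\|_F^2$. Hence
\[
\E\,g(\cZ^{(k+1)})\le\E\,g(\cZ^{(k)})-(ct-Ct^2)\,\E\|\cX^{(k)}-\bar\cX\|_F^2 .
\]
For $t<c/C$, the series $\sum_k\|\cX^{(k)}-\bar\cX\|_F^2$ has finite expectation, which proves (a).

(b) Let
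\[
M=\begin{bmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{bmatrix},
\]
let $\cA$ have the single entry $L=M^{-1}\diag(1,\kappa')M$, and let $\cB\ne0$. The condition numbers are $\kappa$ and $\kappa'$. The matrix $P=L^\dagger L$ has positive determinant, and
\[
P_{11}=\frac{(\kappa+1)^2-\kappa'^2(\kappa-1)^2}{4\kappa}<0 .
\]
Choose $\epsilon>0$ so small that $\diag(1,\epsilon)P$ has negative trace. Both of its eigenvalues then have negative real part. For $f(\vx)=\frac12(x_1^2+x_2^2/\epsilon)$, each step multiplies the error by $I-t\|\cA\|_F^{-2}\diag(1,\epsilon)P$. Both eigenvalues of this matrix have modulus greater than one, and the initial error is nonzero.
\end{proof}

\section{Conclusions and Future Work}\label{sec:con}
With the product and transpose of a transform $M$, the cyclic and randomized sparse Kaczmarz algorithms with small stepsizes solve all consistent systems exactly when $M$ is triangularly unitary. Outside this class, no choice of control sequence, batches or bounded stepsizes gives a guarantee, even for orthonormal slices. Our counterexamples have many columns, and we have not tried to minimize their number. It would be interesting to find the smallest ones, and to learn whether the failure occurs for typical random systems. It also remains open for which fixed transforms the sparse Kaczmarz algorithm converges on all systems of full column rank.

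\begin{thebibliography}{99}
\bibitem{CQ} X. Chen and J. Qin, \emph{Regularized Kaczmarz algorithms for tensor recovery}, SIAM J. Imaging Sci., 14 (2021), pp. 1439--1471. Numbering refers to arXiv:2102.06852.
\bibitem{CPRST} E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, \emph{Convergence of proximal gradient algorithm in the presence of adjoint mismatch}, Inverse Problems, 37 (2021), 065009.
\bibitem{DHHR} Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. B. Riis, \emph{Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector}, SIAM J. Sci. Comput., 41 (2019), pp. A1822--A1839.
\bibitem{DS} K. Du and X.-H. Sun, \emph{Randomized regularized extended Kaczmarz algorithms for tensor recovery}, preprint, 2021.
\bibitem{Fit} R. FitzHugh, \emph{Impulses and physiological states in theoretical models of nerve membrane}, Biophys. J., 1 (1961), pp. 445--466.
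\bibitem{HQ} K. Henneberger and J. Qin, \emph{Power of $\ell_1$-norm regularized Kaczmarz algorithms for high-order tensor recovery}, preprint, 2024.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{Kac} S. Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Polon. Sci. Lett. A, 35 (1937), pp. 355--357.
\bibitem{KKA} E. Kernfeld, M. Kilmer, and S. Aeron, \emph{Tensor-tensor products with invertible linear transforms}, Linear Algebra Appl., 485 (2015), pp. 545--570.
\bibitem{KHAN} M. E. Kilmer, L. Horesh, H. Avron, and E. Newman, \emph{Tensor-tensor algebra for optimal representation and compression of multiway data}, Proc. Natl. Acad. Sci. USA, 118 (2021), e2015851118.
\bibitem{KM} M. E. Kilmer and C. D. Martin, \emph{Factorization strategies for third-order tensors}, Linear Algebra Appl., 435 (2011), pp. 641--658.
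\bibitem{LRS} D. A. Lorenz, S. Rose, and F. Sch\"opfer, \emph{The randomized Kaczmarz method with mismatched adjoint}, BIT, 58 (2018), pp. 1079--1098.
\bibitem{LSW} D. A. Lorenz, F. Sch\"opfer, and S. Wenger, \emph{The linearized Bregman method via split feasibility problems: analysis and generalizations}, SIAM J. Imaging Sci., 7 (2014), pp. 1237--1262.
\bibitem{LT} Z.-Q. Luo and P. Tseng, \emph{Error bounds and convergence analysis of feasible descent methods: a general approach}, Ann. Oper. Res., 46 (1993), pp. 157--178.
\bibitem{MM} A. Ma and D. Molitor, \emph{Randomized Kaczmarz for tensor linear systems}, BIT, 62 (2022), pp. 171--194.
\bibitem{MUHKA} O. A. Malik, S. Ubaru, L. Horesh, M. E. Kilmer, and H. Avron, \emph{Dynamic graph convolutional networks using the tensor M-product}, in Proc. SIAM Int. Conf. Data Mining, 2021.
\bibitem{Rob} S. M. Robinson, \emph{Some continuity properties of polyhedral multifunctions}, Math. Programming Stud., 14 (1981), pp. 206--214.
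\bibitem{SL} F. Sch\"opfer and D. A. Lorenz, \emph{Linear convergence of the randomized sparse Kaczmarz method}, Math. Program., 173 (2019), pp. 509--536.
\bibitem{SK} R. Sinkhorn and P. Knopp, \emph{Problems involving diagonal products in nonnegative matrices}, Trans. Amer. Math. Soc., 136 (1969), pp. 67--75.
\bibitem{Str} G. Strang, \emph{Eigenvalues of Jordan products}, Amer. Math. Monthly, 69 (1962), pp. 37--40.
\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp. 262--278.
\end{thebibliography}

\end{document}
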